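\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{de}[thm]{Definition}

\title{A Short Proof of the Uniqueness of the Multi-Class Unhinged Loss for Learning with Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Training labels are often wrong, and loss functions satisfying the symmetry condition offer a standard protection against uniform label noise. Lemire Paquin, Chaib-Draa and Gigu\`ere showed that, under natural assumptions, the multi-class unhinged loss is the only convex loss function of this kind. Their proof reduces to affine losses and then classifies the possible coefficients. We give a proof that needs neither step. One convexity inequality shows that the difference between the losses of two labels is proportional to the difference between their scores, and an average over the labels gives the theorem. The argument also applies to restricted domains and to approximately symmetric loss functions.
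\end{abstract}

\section{Introduction}

Large training sets usually contain mislabeled examples, and neural networks have enough capacity to memorize them \citep{zhang2017}. One remedy is to choose a loss function whose risk minimizers are unaffected by the noise. Let $z\in\mathbb{R}^C$ be a vector of scores for $C$ classes and let $y$ be a label. If the sum of $L(z,y)$ over all labels does not depend on $z$, then $L$ is called symmetric. Uniform label noise at a rate below $(C-1)/C$ leaves the risk minimizers of such a loss unchanged \citep{ghosh2015,ghosh2017}. Since convexity helps optimization, it is natural to ask which symmetric losses are convex. \citet[Theorem 5.1]{lemire2026} proved that, for non-increasing losses treating all classes alike, the answer is essentially the \textit{multi-class unhinged loss}
\[
U(z,y):=\frac{1}{C}\sum_{k=1}^C z_k-z_y=\frac{1}{C}\sum_{k=1}^C (z_k-z_y).
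\]

This work gives a simpler proof of their theorem. The second expression for $U$ suggests comparing two labels at a time, and doing so leaves only one number to determine. Our contributions are as follows:
\begin{enumerate}
\item[i)] We prove the uniqueness theorem at full strength, directly from the definitions and without auxiliary lemmas (section \ref{uniqueness}).
\item[ii)] We show that the same argument works on any convex domain closed under permutations, and that it tolerates an error in the symmetry condition (section \ref{approx}).
\end{enumerate}
Complete proofs are in Appendix \ref{proofs}.

\section{Related work}

\citet{ghosh2015} studied the symmetry condition for two classes. \citet{ghosh2017} treated the multi-class case, with the mean absolute error (MAE) as their main example. \citet{rooyen2015} proved that the binary unhinged loss is, up to scaling and translation, the only convex symmetric binary loss. The loss $U$ appears in \citet{shoham2021}, in a study of output regularization, and in \citet{zhou2023}, in a study of training dynamics. More recently, \citet{hu2026} used pairwise comparisons of classes to construct robust losses. Here such comparisons serve to prove uniqueness.

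The closest work is \citet{lemire2026}, which contains the theorem and the only earlier proof that we know. That proof has three parts. Each $L(\cdot,y)$ is shown to be convex and concave, and hence affine. Three families of identities are established among the $C^2$ coefficients of a linear loss invariant to permutations (their Lemma D.1). These identities are then solved together with the symmetry condition (their Proposition D.2). One can shorten this by quoting the description of permutation-equivariant matrices in \citet[Lemma 3]{zaheer2017}, but the reduction to affine maps and the classification of matrices both remain. Our proof uses neither, and no matrix of coefficients appears in it.

Three familiar ideas enter our argument. Using the symmetry condition to rewrite a negated loss as a sum of convex terms is the first step of \citet{lemire2026}. Our final average is their symmetrization operator $L(z,y)-\frac1C\sum_k L(z,k)$. Comparing two slopes at the point where a segment crosses a hyperplane is the device behind the extension step of the Hahn--Banach theorem \citep[see][Chapter 3]{rudin1991}, although we do not use that theorem. What we add is to apply this comparison to the difference between the losses of two labels.

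\section{Assumptions on multi-class loss functions}
\label{assumptions}

Throughout, $C\geq 2$ and a loss function is a map $L:\mathbb{R}^C\times\{1,\dots,C\}\to\mathbb{R}$. It is \textit{convex} if $L(\cdot,y)$ is convex for every $y$, and \textit{non-trivial} if it is not constant. No differentiability is assumed. The remaining assumptions are those of \citet{lemire2026}.

\begin{de}
A loss function $L$ is symmetric if there is a constant $K$ such that $\sum_{k=1}^C L(z,k)=K$ for every $z$.
\end{de}

\begin{de}
A loss function $L$ is non-increasing if raising $z_y$, with the other scores unchanged, never raises $L(z,y)$.
\end{de}

\begin{de}
For a permutation $\tau$ of the labels, define $\tau(z)$ by $\tau(z)_{\tau(k)}=z_k$. A loss function $L$ is invariant to permutations if $L(\tau(z),\tau(y))=L(z,y)$ for every $z$, $y$ and $\tau$.
\end{de}

\section{Characterization of the multi-class unhinged}

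\subsection{Uniqueness among convex and symmetric loss functions}
\label{uniqueness}

We state the theorem with its constants made explicit.

\begin{thm}[\citealp{lemire2026}]
\label{main}
A loss function $L$ is convex, non-trivial, non-increasing, symmetric and invariant to permutations if and only if $L=aU+b$ for some $a>0$ and $b\in\mathbb{R}$.
\end{thm}

The proof looks only at the gap $L(z,1)-L(z,2)$. The symmetry condition makes this gap convex, and swapping the first two scores reverses its sign. These two facts force it to equal $a(z_2-z_1)$ for a constant $a$. Every pair of labels then has the same constant, and averaging over the second label produces $aU$. Monotonicity and non-triviality serve only to show that $a>0$.

\subsection{Restricted domains and approximate symmetry}
\label{approx}

The comparison of slopes uses only permutations and convex combinations of score vectors. It therefore applies unchanged on smaller domains, and errors are easy to follow through it.

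\begin{prop}
\label{stable}
Let $\Omega\subseteq\mathbb{R}^C$ be convex and closed under permutations. Let $L:\Omega\times\{1,\dots,C\}\to\mathbb{R}$ be convex and invariant to permutations, and suppose that $\big|\sum_{k=1}^C L(z,k)-K\big|\leq\varepsilon$ on $\Omega$. Then there is $a\in\mathbb{R}$ such that
\[
\big|L(z,y)-aU(z,y)-K/C\big|\leq 2\varepsilon\qquad\text{for all $z\in\Omega$ and all $y$.}
\]
\end{prop}

The bound depends on neither $C$ nor $\Omega$. As an example, take $\varepsilon=0$ and let $\Omega$ be the probability simplex, on which $U(p,y)=\frac1C-p_y$. A symmetric loss that is invariant to permutations and convex in the probability vector $p$ must then be an affine function of the MAE, $1-p_y$.

\section{Conclusion}

We derived the uniqueness of the multi-class unhinged loss from one convexity inequality for the gap between two labels. This replaces both the reduction to affine losses and the classification of their coefficients. The same inequality shows that a convex loss which is invariant to permutations and nearly symmetric is uniformly close to an affine function of the multi-class unhinged loss.

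\begin{thebibliography}{10}

\bibitem[Ghosh et~al.(2015)]{ghosh2015}
A.~Ghosh, N.~Manwani and P.~S. Sastry.
Making risk minimization tolerant to label noise.
\textit{Neurocomputing}, 160:93--107, 2015.

\bibitem[Ghosh et~al.(2017)]{ghosh2017}
A.~Ghosh, H.~Kumar and P.~S. Sastry.
Robust loss functions under label noise for deep neural networks.
In \textit{AAAI}, 2017. arXiv:1712.09482.

\bibitem[Hu and Ma(2026)]{hu2026}
P.~Hu and J.~Ma.
Robust losses from univariate base functions for noisy-label learning.
arXiv:2607.16768, 2026.

\bibitem[Lemire Paquin et~al.(2026)]{lemire2026}
A.~Lemire Paquin, B.~Chaib-Draa and P.~Gigu\`ere.
Symmetrization of loss functions for robust training of neural networks in the presence of noisy labels.
arXiv:2605.20347, 2026.

\bibitem[Rudin(1991)]{rudin1991}
W.~Rudin.
\textit{Functional Analysis}. McGraw-Hill, second edition, 1991.

\bibitem[Shoham et~al.(2021)]{shoham2021}
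N.~Shoham, T.~Avidor and N.~Israel.
An exploration into why output regularization mitigates label noise.
arXiv:2104.12477, 2021.

\bibitem[van Rooyen et~al.(2015)]{rooyen2015}
B.~van Rooyen, A.~K. Menon and R.~C. Williamson.
Learning with symmetric label noise: The importance of being unhinged.
In \textit{NIPS}, 2015. arXiv:1505.07634.

\bibitem[Zaheer et~al.(2017)]{zaheer2017}
M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov and A.~Smola.
Deep sets.
In \textit{NIPS}, 2017.

\bibitem[Zhang et~al.(2017)]{zhang2017}
C.~Zhang, S.~Bengio, M.~Hardt, B.~Recht and O.~Vinyals.
Understanding deep learning requires rethinking generalization.
In \textit{ICLR}, 2017.

\bibitem[Zhou et~al.(2023)]{zhou2023}
X.~Zhou, X.~Liu, H.~Wang, D.~Zhai, J.~Jiang and X.~Ji.
On the dynamics under the unhinged loss and beyond.
arXiv:2312.07841, 2023.

\end{thebibliography}

\appendix

\section{Proofs}
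\label{proofs}

\noindent\textbf{Proof of Theorem \ref{main}:}
Suppose that $L$ has the five properties, and let $\sigma$ swap the labels $1$ and $2$. By the symmetry condition,
\[
G(z):=L(z,1)-L(z,2)=2L(z,1)+\sum_{k\geq 3}L(z,k)-K,
\]
so $G$ is convex. By invariance to permutations, $G(\sigma(z))=-G(z)$. In particular, $G(z)=0$ when $z_1=z_2$.

Take any $z$ and $w$ with $s:=z_2-z_1>0$ and $t:=w_2-w_1>0$. The point $u=\frac{tz+s\sigma(w)}{s+t}$ has $u_1=u_2$, so convexity gives
\[
0=(s+t)\,G(u)\leq t\,G(z)-s\,G(w),
\qquad\text{that is,}\qquad
\frac{G(w)}{t}\leq\frac{G(z)}{s}.
\]
Since $z$ and $w$ can be exchanged, this ratio is a constant $a$. Thus $G(z)=a(z_2-z_1)$ when $z_2\geq z_1$, and hence for all $z$, because $\sigma$ negates both sides.

For $k\neq y$, a permutation $\tau$ with $\tau(y)=1$ and $\tau(k)=2$ now gives
\[
L(z,y)-L(z,k)=G(\tau(z))=a(z_k-z_y).
\]
The outer terms also agree for $k=y$. Averaging over $k$, we obtain $L(z,y)-K/C=aU(z,y)$.

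Finally, $U(z,y)$ is strictly decreasing in $z_y$. Hence $a\geq0$ because $L$ is non-increasing, and $a\neq0$ because $L$ is non-trivial. Conversely, $U$ is also linear, invariant to permutations and sums to zero over the labels, so $aU+b$ has all five properties when $a>0$. $\blacksquare$

\bigskip

\noindent\textbf{Proof of Proposition \ref{stable}:}
Keep the notation above, with $z,w\in\Omega$, so that $u\in\Omega$. We still have $G(\sigma(z))=-G(z)$. The function $G$ is now within $\varepsilon$ of the convex function $2L(\cdot,1)+\sum_{k\geq3}L(\cdot,k)-K$. Therefore
\[
0=G(u)\leq\frac{t\,G(z)-s\,G(w)}{s+t}+2\varepsilon,
\qquad\text{that is,}\qquad
\frac{G(w)-2\varepsilon}{t}\leq\frac{G(z)+2\varepsilon}{s}.
\]
Let $a$ be the supremum of $(G(w)-2\varepsilon)/t$ over all $w\in\Omega$ with $w_2>w_1$, or let $a=0$ if there is no such $w$. The last inequality shows that $a$ is finite and that $|G(z)-a(z_2-z_1)|\leq2\varepsilon$ when $z_2>z_1$. This bound is trivial when $z_1=z_2$, and applying $\sigma$ extends it to all of $\Omega$. Relabeling as before yields
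\[
|L(z,y)-L(z,k)-a(z_k-z_y)|\leq2\varepsilon\qquad\text{for all $k\neq y$.}
\]
Average over $k$, noting that the term $k=y$ vanishes and that $\frac1C\sum_k L(z,k)$ is within $\varepsilon/C$ of $K/C$. This gives
\[
\big|L(z,y)-aU(z,y)-K/C\big|\leq\frac{C-1}{C}\,2\varepsilon+\frac{\varepsilon}{C}\leq2\varepsilon.\qquad\blacksquare
\]

\end{document}
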